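# A Short Proof for Bregman Projections onto the Permutahedron

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Wright (2016) proved that a Bregman projection onto the permutahedron $\mathcal{PH}(c)$ takes $O(n\log d)$ time when $c$ has $d$ distinct entries and the divergence is incremental. We give a short proof whose only algorithmic black box is linear-time median selection. It uses a quicksort-like recursion, `SplitAndPool`, that divides the problem at the median pooled value. A one-line inequality shows that any block landing on the wrong side can be pooled with a neighbor, so each side shrinks to at most half the size. The same splitting step finds $\epsilon$-close dual solutions for general uniformly separable divergences in $O(n\log\frac{dU}{\epsilon})$ time, where $U$ bounds the range of the dual solution. Both bounds extend to signed permutahedra.

## 1 Introduction

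The permutations of a vector $c\in\mathbb R^n$ are the vertices of a polytope $\mathcal{PH}(c)$, its permutahedron. The number $d$ of distinct entries of $c$ is $2$ for the probability simplex, at most $3$ for the capped simplex, and $n$ for the polytope of rankings. The Bregman projection of a point $z$ is

$$x=\operatorname*{arg\,min}_{w\in\mathcal{PH}(c)}\ \sum_{i=1}^n\Delta_\phi(w_i,z_i).\tag{1}$$

The main result of Lim and Wright (2016, Theorems 5.9 and 6.3) is that (1) can be solved without fully sorting $z$, within the bounds in Table 1.

| | Incremental `PoolV` (exact) | General divergences ($\epsilon$-close) |
|---|---|---|
| Lim and Wright (2016) | $O(n\log d)$ | $O((n\log d)\log\frac U\epsilon)$ |
| This work | $O(n\log d)$, Theorem 5.4 | $O(n\log d+n\log\frac U\epsilon)$, Theorem 6.1 |

*Table 1: Deterministic worst-case running times for unsorted $z$. Lim and Wright announce the lower right bound for a full version of their paper, so we do not claim that bound as new.*

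Their argument has several layers. An ordering lemma of Suehiro et al. (2012) and a duality calculation lead to an isotonic problem. That problem is solved by merging solutions of subproblems, with a binary search inside every merge. Each merge is justified by showing that the Pool Adjacent Violators algorithm (`PAV`) could have made the same decisions, and then invoking the correctness of `PAV` (Best et al., 2000). General divergences need a second merging routine.

We split instead of merging, and every step deduces a fact about the final solution. There are thus no intermediate optima to reconcile, no inner search, and no appeal to `PAV`. One splitting lemma serves both columns of the table. One counting lemma bounds both the initial partial sort and the exact algorithm.

Section 2 fixes notation and treats the partial sort. Section 3 derives the optimality conditions and handles signed permutahedra. Section 4 gives the splitting step, which we apply to incremental divergences in Section 5 and to general ones in Section 6.

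**Prior Work.** Blondel et al. (2020) give a short proof of the reduction to isotonic optimization in the Euclidean and KL cases, and Moondra et al. (2021) state the reduction for cardinality-based submodular polytopes. Both then sort and run `PAV`, in $O(n\log n)$ time. The only earlier proof of the $O(n\log d)$ bound known to us is that of Lim and Wright, from whom we take the partial sort and the function `PoolV`.

Splitting at a threshold is a classical technique. It underlies decomposition algorithms for submodular constraints (Groenevelt, 1991; Bach, 2013) and fast methods for isotonic optimization (Ahuja and Orlin, 2001; Hochbaum and Queyranne, 2003). Section 6 runs the bisection of the latter works on partially sorted input. For the simplex, median search goes back to Brucker (1984).

The closest relative of `SplitAndPool` is the planar convex hull algorithm of Chan et al. (1997), a simplification of Kirkpatrick and Seidel (1986), which divides at a median slope and then prunes. The count in Lemma 2.2 is also familiar from that setting. Our contribution is to show that this pattern, with pooling in place of pruning, proves the projection theorem directly.

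## 2 Preliminaries

**Permutahedra.** As in Lim and Wright (2016), $c$ is given with $c_1\ge\dots\ge c_n$. For $c\ge0$, the signed permutahedron $\mathcal{SPH}(c)$ is the convex hull of the signed permutations of $c$. Checking vertices shows that every point $w$ of either polytope satisfies

$$\sum_{i\le k}w_i\le\sum_{i\le k}c_i\qquad(1\le k\le n),\tag{2}$$

with equality at $k=n$ for $\mathcal{PH}(c)$. If $d=1$, the polytopes are a point and a cube, and projection is immediate. We therefore assume $d\ge2$.

**Bregman Divergence.** Let $\phi$ be continuous and strictly convex on an interval $J$ containing the $c_i$, and differentiable on its interior, which contains the $z_i$. Set $\Delta_\phi(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)$. We assume that $\phi'$ maps the interior of $J$ onto $\mathbb R$, which loses no generality (Remark 4.2).

At an endpoint belonging to $J$, such as $0$ for the entropy, we give $\phi'$ its limiting value $\pm\infty$. Then $\phi'$ is an increasing bijection from $J$ onto an interval $T\subseteq[-\infty,\infty]$, with inverse $\psi$. Arithmetic, comparisons, and evaluations of $\phi'$ and $\psi$ have unit cost.

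**Ranks and Partial Sorting.** We number the coordinates by rank, so that $z_1\ge\dots\ge z_n$, with ties broken by input position. The algorithms do not compute this numbering, but they can compare the ranks of two coordinates in $O(1)$ time. We write $(r,s]$ for the interval of ranks $\{r+1,\dots,s\}$, and $[n]=(0,n]$. Whether $c$ is constant on a nonempty interval is decided by its two end entries. We count $c$ as constant on the empty interval.

**Theorem 2.1** (Blum et al., 1973). *The $k$th smallest of $m$ elements of a totally ordered set can be found by comparisons in $O(m)$ worst-case time.*

The *median* is the $\lceil m/2\rceil$th smallest element. At most $m/2$ elements lie strictly on each side of it.

**Lemma 2.2.** *Consider a recursion that starts on $[n]$, in which each call passes at most two disjoint subintervals to its children. Suppose that a call returns at once if $c$ is constant on its interval, and otherwise does $O(n/2^k)$ work of its own, where $k$ is its depth. Then the total time is $O(n\log d)$.*

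*Proof.* An interval on which $c$ is not constant contains one of the $d-1$ pairs $\{i,i+1\}$ with $c_i>c_{i+1}$. So at most $\min(2^k,d)$ calls at depth $k$ do any work, and

$$\sum_{k\ge0}\min(2^k,d)\,\frac n{2^k}\le n\,(\lceil\log_2d\rceil+2).\qquad\square$$

Both of our algorithms begin by running quicksort on the coordinates with median pivots, abandoning any subarray on whose ranks $c$ is constant. By Lemma 2.2 this takes $O(n\log d)$ time. The pivots and abandoned subarrays form an ordered list of *groups*. Each group is an internally unsorted interval on which $c$ is constant, so the value $c_i$ belonging to each coordinate is now known.

## 3 Optimality Conditions

From now on $x$ is the solution of (1), and

$$y_i=\phi'(x_i)-\phi'(z_i),\qquad D_k=\sum_{i\le k}(x_i-c_i).$$

**Lemma 3.1.** *The vector $y$ is finite and nondecreasing. Moreover $D_k\le0$ for all $k$, with equality if $k\in\{0,n\}$ or $y_k<y_{k+1}$.*

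*Proof.* The claims $D_k\le0$ and $D_0=D_n=0$ follow from (2). The barycenter of $\mathcal{PH}(c)$ has all coordinates interior to $J$. If some $y_i$ were infinite, the objective would have slope $-\infty$ from $x$ toward the barycenter. So $y$ is finite, and first-order optimality gives

$$\langle y,w-x\rangle\ge0\qquad\text{for all }w\in\mathcal{PH}(c).$$

If $y_k>y_{k+1}$, then $x_k>x_{k+1}$, because $z_k\ge z_{k+1}$. Swapping these two entries of $x$ gives a feasible $w$ with $\langle y,w-x\rangle=(y_k-y_{k+1})(x_{k+1}-x_k)<0$. Hence $y$ is nondecreasing.

Finally, take $w=c$ and sum by parts:

$$0\le\langle y,c-x\rangle=\sum_{k=1}^{n-1}(y_{k+1}-y_k)D_k .$$

No term is positive, so every term is zero. $\square$

Define continuous, strictly increasing functions on $T$ by

$$g_i(t)=\psi(\phi'(z_i)+t)-c_i,\qquad\text{so that}\qquad g_i(y_i)=x_i-c_i.\tag{3}$$

The dual problem of Lim and Wright minimizes $\sum_if_i(v_i)$ over nondecreasing $v$, where $f_i'=g_i$. Its unique solution is our $y$, since for every such $v$ Lemma 3.1 gives

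$$\sum_ig_i(y_i)(v_i-y_i)=-\sum_{k=1}^{n-1}D_k(v_{k+1}-v_k)\ge0.$$

We need this only to match our statements with theirs.

### 3.1 Signed Permutahedra

The following reduction is known (Bach, 2013; Lim and Wright, 2016, Section 3.1).

**Theorem 3.2.** *Let $c\ge0$ and let $\phi$ be even. Let $x,y$ be the vectors above for the input $|z|$. The projection of $z$ onto $\mathcal{SPH}(c)$ has entries $\operatorname{sgn}(z_i)\min(x_i,|z_i|)$. For $z\ge0$, its dual vector is $\min(y,0)$.*

*Proof.* By symmetry take $z\ge0$, and put $\bar x=\min(x,z)$. The polytope is convex and closed under sign changes, and $0\le\bar x\le x$, so $\bar x$ is feasible. The gradient of the objective at $\bar x$ is $\bar y=\min(y,0)$, and $\bar x_i=x_i$ wherever $\bar y_i\ne0$. With $\bar y_{n+1}=0$, any feasible $w$ satisfies

$$\langle\bar y,w-\bar x\rangle=\sum_{k=1}^n(\bar y_k-\bar y_{k+1})\sum_{i\le k}(w_i-x_i).$$

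By Lemma 3.1, a nonzero coefficient is negative and occurs only where $D_k=0$. There the inner sum is at most $0$ by (2). The total is nonnegative, so $\bar x$ is optimal. $\square$

## 4 Pooling and Splitting

**Definition 4.1.** *For nonempty $S\subseteq[n]$, let $g_S=\sum_{i\in S}g_i$, and let $\mathtt{PoolV}(S)$ be the zero of $g_S$ in $T$. The divergence is* incremental *if $\mathtt{PoolV}(S)$ can be computed in $O(1)$ time from the three totals $\sum_{i\in S}c_i$, $\sum_{i\in S}z_i$ and $|S|$.*

These are the notions of Lim and Wright, whose incremental examples include the Euclidean and KL divergences. For a singleton,

$$\mathtt{PoolV}(\{i\})=\phi'(c_i)-\phi'(z_i).\tag{4}$$

In general, $g_S$ has a unique zero between the least and greatest of these values over $i\in S$. Comparing $t$ with $\mathtt{PoolV}(S)$ gives the sign of $g_S(t)$.

**Remark 4.2.** If $\phi'$ stays bounded toward an end of $J$, pick a point of $J$ at or beyond all $c_i$ and $z_i$, and continue $\phi'$ past it with slope one. This changes neither $x$ nor $y$. In the incremental case, take the point also at or beyond the finitely many numbers $\psi(\phi'(z_i)+\mathtt{PoolV}(S))$ with $i\in S$, so that `PoolV` is unchanged.

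**Definition 4.3.** *A* segment *is an interval $(r,s]$ with $D_r=D_s=0$. A* block *is a nonempty interval on which $y$ is constant. A* bag *is a set of consecutive blocks, stored in arbitrary order, whose `PoolV` values are nondecreasing in rank order.*

A segment is stored as its two ends and an ordered list of bags whose blocks partition it. A block keeps its three totals and a linked list of its coordinates, so two blocks can be united or compared in rank in $O(1)$ time. We start with the segment $[n]$, taking singletons as blocks and groups as bags. The groups are bags by (4).

For a segment $I$ and $\tau\in T$, let $I_<$, $I_=$ and $I_>$ be the parts of $I$ on which $y_i<\tau$, $y_i=\tau$ and $y_i>\tau$. We can find them without knowing $y$.

**Lemma 4.4** (Splitting). *The parts $I_<,I_=,I_>$ are segments. If $I$ is stored as $m$ blocks, they can be found in $O(m)$ time, provided that the divergence is incremental or all blocks are singletons. In the output, $g_B(\tau)$ has the same sign for all blocks $B$ of any one bag.*

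*Proof.* Write $I=(r,s]$. By Lemma 3.1 the three parts are $(r,p]$, $(p,q]$ and $(q,s]$, with $D_p=D_q=0$. For $r\le k\le s$, equation (3) gives

$$P(k):=\sum_{r<i\le k}g_i(\tau)=D_k+\sum_{r<i\le k}\bigl(g_i(\tau)-g_i(y_i)\bigr).$$

The last sum increases strictly up to $k=p$, is constant up to $k=q$, and then decreases strictly. Since $D_k\le0=D_p=D_q$, it follows that *$p$ and $q$ are the first and last maximizers of $P$.*

Cut each bag into at most three, holding the blocks with $g_B(\tau)>0$, $=0$ and $<0$, in that order. This respects rank order by the definition of a bag. Along the block ends of a new bag, $P$ is strictly monotone or constant. Now $p$ and $q$ are block ends, since $y$ is constant on blocks. Being first and last maximizers, they must be bag ends.

Scan the bag ends from left to right, keeping the first and last maximizers seen so far. Comparing the current value of $P$ with the maximum so far requires only the sign of $g_S(\tau)$, where $S$ consists of the indices passed since the last maximizer. For singleton blocks, maintain this sum directly. In the incremental case, maintain the totals of $S$ and compare $\tau$ with $\mathtt{PoolV}(S)$. Each block costs $O(1)$ time. $\square$

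## 5 `SplitAndPool`: An Algorithm for Incremental `PoolV`

After the partial sort, we initialize the output as $\hat x=c$ and call Algorithm 1 on $[n]$.

**Algorithm 1** `SplitAndPool`$(I)$

1. If $c$ is constant on $I$, return.
2. Let $\tau$ be the median of $\mathtt{PoolV}(B)$ over the stored blocks $B$ of $I$.
3. Split $I$ at $\tau$. Set $\hat x_i=\psi(\phi'(z_i)+\tau)$ for $i\in I_=$.
4. In $I_<$, join every block with $\mathtt{PoolV}(B)\ge\tau$ to its successor. In $I_>$, join every block with $\mathtt{PoolV}(B)\le\tau$ to its predecessor. All joins are simultaneous.
5. Call `SplitAndPool`$(I_<)$ and `SplitAndPool`$(I_>)$.

The next two lemmas justify steps 1 and 4.

**Lemma 5.1.** *If $c$ is constant on a segment $I$, then $x=c$ on $I$.*

*Proof.* Let $(j,k]$ be a maximal block in $I$, so that $D_j=D_k=0$. On it $y$ and $c$ are constant and $z$ is nonincreasing, so the differences $x_i-c_i$ are nonincreasing. The first is $D_{j+1}\le0$ and their sum is $0$. Hence all of them vanish. $\square$

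**Lemma 5.2** (Pooling). *In step 4, each required neighbor exists in the same part and has the same value of $y$. If $I$ had $m$ blocks, the step takes $O(m)$ time and leaves at most $m/2$ blocks in each of $I_<$ and $I_>$.*

*Proof.* Let $B=(j,k]$ be a block of $I_<$ with $\mathtt{PoolV}(B)\ge\tau$. Then $y_k<\mathtt{PoolV}(B)$, so

$$D_k=D_j+g_B(y_k)<0.$$

Thus $k$ is not the end of the segment $I_<$, and $y_{k+1}=y_k$ by Lemma 3.1. After the joins, every block of $I_<$ ends with an old block whose `PoolV` value was strictly below the median. There were at most $m/2$ of those.

By Lemma 4.4, the values in a bag are either all below $\tau$ or all at least $\tau$. To perform the joins, unite each maximal run of bags of the second kind with the first block of the following bag. One pass over that bag finds its first block. Put the union in a bag of its own, and discard empty bags. This takes $O(m)$ time in all.

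The case of $I_>$ is the mirror image, with $D_j=D_k-g_B(y_k)<0$. $\square$

**Example 5.3** (Euclidean projection). Let $c=(1,0,0,0)$ and $z=(1,\,0.8,\,0.1,\,-1)$. The singleton values are $c-z=(0,\,-0.8,\,-0.1,\,1)$, with median $\tau=-0.1$. The values $P(0),\dots,P(4)$ are $0,\,-0.1,\,0.6,\,0.6,\,-0.5$, so the parts are $\{1,2\}$, $\{3\}$ and $\{4\}$. Block $\{1\}$ lies in $I_<$ but has value $0\ge\tau$, so it is joined to $\{2\}$. The union has value $-0.4$, and the output is $(0.6,\,0.4,\,0,\,0)$.

**Theorem 5.4.** *For every incremental uniformly separable Bregman divergence, the projection onto $\mathcal{PH}(c)$ can be computed exactly in $O(n\log d)$ time. The same holds for $\mathcal{SPH}(c)$ when $c\ge0$ and $\phi$ is even.*

*Proof.* By Lemmas 4.4 and 5.2, a call at depth $k$ receives a correctly stored segment with at most $n/2^k$ blocks. In particular, the recursion ends. Each coordinate leaves it either in step 1 or in step 3, and then $\hat x_i=x_i$ by Lemma 5.1 or by (3), respectively.

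Writing the output costs $O(n)$ overall. The remaining work of a call is linear in its number of blocks, so Lemma 2.2 gives the bound. Theorem 3.2 covers the signed case. $\square$

## 6 General Uniformly Separable Divergences

Suppose we are given $l,u\in\epsilon\mathbb Z$ with $l\le y_i\le u$ for all $i$. Put $U=u-l$, enlarging the range if necessary so that $U\ge2\epsilon$. Following Lim and Wright, we seek the vector $\mathcal L(y)$ with entries $\epsilon\lfloor y_i/\epsilon\rfloor$, which satisfies $\|\mathcal L(y)-y\|_\infty<\epsilon$. Splitting alone is enough to find it.

**Theorem 6.1.** *For every uniformly separable Bregman divergence, $\mathcal L(y)$ can be computed in $O(n\log d+n\log\frac U\epsilon)$ time.*

*Proof.* Perform the partial sort and keep all blocks as singletons. A call receives a nonempty segment $I$ and integers $a<b$ such that $a\epsilon\le y_i<b\epsilon$ on $I$. The first call is $([n],\,l/\epsilon,\,u/\epsilon+1)$.

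If $b=a+1$, output $a\epsilon$ on $I$. Otherwise put $h=\lfloor(a+b)/2\rfloor$, split $I$ at $h\epsilon$, and recurse on $(I_<,a,h)$ and $(I_=\cup I_>,h,b)$, omitting empty segments.

The segments at any one depth are disjoint, so each depth costs $O(n)$ by Lemma 4.4. The depth is at most $\lceil\log_2(U/\epsilon+1)\rceil$. $\square$

For $\mathcal{SPH}(c)$, Theorem 3.2 identifies the dual vector as $\min(y,0)$, computed for the input $|z|$. We split once at $0$, output $0$ on $I_=\cup I_>$, and run the bisection on $I_<$. The same bound holds, and $l,u$ need only enclose the truncated vector.
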